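# Multi-Criterion Reinforcement Learning without Recurrence or Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays an unknown finite stochastic game with bounded vector rewards against an arbitrary adversary. It wants its average reward to converge to a given closed set $T$. It observes states and rewards, but not the adversary's actions. For every $T$ and every $\varepsilon>0$ we construct a single policy with the following guarantee in every such game. Almost surely, either the average reward approaches the $\varepsilon$-expansion of $T$, or the play is eventually confined to states from which even an agent who knows the game cannot secure a positive probability of approaching $T$. No recurrence, convexity or separation condition is assumed. We then show that $T$ itself can be learned if it is uniformly approachable from every state. The same holds if $T$ is approachable from every state and either $T$ is convex or the game is recurrent. In general the expansion cannot be removed: we exhibit a closed set that is approachable from every state in each game of a one-parameter family, although no single policy approaches it in all of them. The results are asymptotic, and we make no claim of computational efficiency.

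## 1. Introduction

A controller with several performance criteria can state its goal as a target set in which the long-term average reward vector should lie. Suppose that a controller who knew the environment could meet this goal whatever the other agents did. Can a controller who does not know the environment meet it too?

Mannor and Shimkin (2004) posed this problem for finite stochastic games. Their algorithms steer the average reward toward the target, as in Blackwell (1956), by running scalar learning algorithms in suitable directions. Two structural assumptions are needed. Some state must be recurrent under all policies, and the target must satisfy Blackwell's separation condition, which a nonconvex approachable set need not satisfy. Their Remark 2 points to the difficulty of finding tight conditions and matching policies without recurrence. As a fallback, it suggests imposing the separation condition at every initial state.

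A small example shows what this fallback misses. Four states form a cycle $W_1\to A_1\to W_2\to A_2\to W_1$, and the rewards are the unit vectors $e_0,e_1,e_2$ of $\mathbb R^3$. In $A_i$ the reward is $e_i$, and the adversary decides when to move on. In $W_i$ the agent either waits, with reward $e_0$, or moves on, with reward $e_i$. The target consists of the probability vectors with
$$\min(x_1,x_2)\le x_0\le\max(x_1,x_2).$$
The agent keeps the average in the target at all times by waiting in $W_i$ until $e_0$ has been received at least as often as $e_{3-i}$.

Yet no nonempty closed subset $K$ of the target satisfies the separation condition at all states. Let $x=(e_1+e_2)/2$, and let $y$ be a closest point of $K$. The adversary can stay in $A_i$ forever, so the condition requires $(y-x)\cdot(e_i-y)\ge0$ for $i=1,2$. Adding these inequalities gives $y=x$, which is outside the target.

The set at which the agent aims must therefore depend on the state. This makes learning delicate. One badly timed transition may allow the adversary to move the average a fixed distance away from the target. Making exploration rare is then not enough, because such mistakes must occur only finitely often.

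For known games, Hou (1971) and Spinat (2002) characterized the approachable sets of repeated matrix games. Shimkin and Shwartz (1993) treated recurrent stochastic games. Milman (2006) weakened their assumptions, giving sufficient conditions for closed sets and necessary conditions for convex sets. Flesch et al. (2018) studied convex targets for the expected reward in a class of absorbing games.

For unknown games, the closest work besides Mannor and Shimkin (2004) is that of Kalathil et al. (2017), on irreducible Stackelberg games, and Yu et al. (2021), on episodic games with convex targets. Wei et al. (2017) treat scalar rewards under a finite diameter assumption. We know of no earlier learning result that covers all approachable closed sets without recurrence.

We prove the following for finite games with observed states and rewards.

1. For each closed $T$ and $\varepsilon>0$, one policy almost surely approaches the $\varepsilon$-expansion of $T$ in every game, unless the play is eventually confined to states that are hopeless even for an informed agent (Theorem 8). In particular, it succeeds whenever $T$ is approachable from every state. The proof also gives a necessary and sufficient geometric condition for all expansions of $T$ to be approachable from every state (Corollary 9).
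2. One policy approaches $T$ itself in every game in which $T$ is uniformly approachable from every state. Ordinary approachability from every state suffices if $T$ is convex or the game is recurrent (Theorem 12).
3. In general, approachability from every state does not make $T$ itself learnable (Theorem 14). Nor can one always learn, even approximately, the smallest approachable member of a nested family of closed targets (Proposition 15).

Several of our tools have well-known origins. The state-dependent sets of Section 3 follow the viability view of approachability (As Soulaimani et al., 2009) and the extremal aiming of Krasovskii and Subbotin (1988). Lowering the risk taken as a surplus accumulates is the idea of Blackwell and Ferguson (1968) and Mertens and Neyman (1981). Comparing games through ratios of transition probabilities follows Solan (2003). Learning by enumeration goes back to Gold (1967), and Ryabko and Hutter (2008) use it for countable classes of environments. Our recursion on sets of states is in the spirit of Zielonka (1998).

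Section 2 gives the model. Section 3 extracts a geometric structure from any successful policy, and Section 4 turns that structure into a steering routine that tolerates errors in the model. Sections 5 and 6 present the two learning algorithms. Section 7 contains the impossibility results.

## 2. Multi-Criterion Stochastic Games

### 2.1 Model Definition

The learning agent is P1 and the adversary is P2. Let $X$ be the closed Euclidean unit ball of $\mathbb R^k$. A game $\Gamma$ consists of a finite state set $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$, transition probabilities $P(s'|s,a,b)$, and rewards $m(s,a,b)\in X$. At stage $n\ge0$ the players choose $a_n$ and $b_n$ simultaneously. We write
$$m_n=m(s_n,a_n,b_n),\qquad \hat m_n=\frac1n\sum_{t<n}m_t .$$

Policies $\pi$ of P1 and $\sigma$ of P2 may be randomized, and may depend on the game and on the whole history. A *learning policy* of P1 is chosen knowing only $\mathcal S$, $\mathcal A$ and the target. It uses only the observed states, its own actions and the rewards. In particular, it knows neither $\mathcal B$ nor the actions of P2.

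We often keep a *virtual average*. Started from a point $z\in X$ with an integer *clock* $n\ge1$, its value $t$ stages later is
$$z_t=\frac{nz+\sum_{i<t}m_i}{n+t},$$
and the clock then reads $n+t$. We have $\|z_t-z\|\le2t/n$. The difference between a virtual average and the true average tends to zero.

### 2.2 P1's Objective

Let $T\subseteq X$ be nonempty and closed, and put $T^\varepsilon=\{x\in X:d(x,T)\le\varepsilon\}$. The distance to the empty set is $\infty$.

**Definition 1** *A policy $\pi$* approaches *$T$ from $s$ if $d(\hat m_n,T)\to0$, $P^s_{\pi,\sigma}$-a.s., for every $\sigma$. If such a policy exists, $T$ is* approachable *from $s$.*

*The set $T$ is* uniformly approachable *from $s$ if for every $\varepsilon>0$ there are $\pi$ and $N$ such that*
$$P^s_{\pi,\sigma}(\hat m_n\in T^\varepsilon\text{ for all }n\ge N)\ge1-\varepsilon\quad\text{for every }\sigma.$$

*The state $s$ is* hopeless *for $T$ if $\sup_\pi\inf_\sigma P^s_{\pi,\sigma}(d(\hat m_n,T)\to0)=0$.*

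The first notion is the one used by Mannor and Shimkin (2004). The second asks, as Blackwell did, for uniformity over the policies of P2.

### 2.3 Scalar Games

We use three classical facts about finite zero-sum stochastic games with scalar rewards.

- The $\lambda$-discounted game, with stage weights $\lambda(1-\lambda)^t$, has a value $v_\lambda$ and stationary policies that are optimal from all states (Shapley, 1953). Shapley's equation shows that $v_\lambda$ is semialgebraic in $\lambda$ and the rewards.
- The discounted values as $\lambda\to0$, and the $N$-stage average values as $N\to\infty$, have a common limit $v$ (Bewley and Kohlberg, 1976). We call it the *value*.
- For each $\eta>0$, P2 has a policy that holds the expected $N$-stage average to at most $v+\eta$ for all large $N$ (Mertens and Neyman, 1981).

## 3. Blackwell Systems

In this section the game is known. We define a state-dependent form of Blackwell's condition and show that it is necessary.

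Let $U\subseteq\mathcal S$ be nonempty. Throughout, leaving $U$ counts as a favorable outcome for P1. Let $K=(K_s)_{s\in U}$ be closed subsets of $X$, not all empty, and put $d_s(x)=d(x,K_s)$. The *support* of $K$ is $\{s:K_s\ne\emptyset\}$. We say that $K$ is *inside* $T$ if every $K_s$ is contained in $T$.

Call $(x,y)\in X^2$ an *aiming pair* if $y$ is a closest point to $x$ in some $K_s$. With $\rho=\|x-y\|$, such a pair partitions $\mathcal S$ into
$$
\begin{aligned}
D&=\{s\in U: y\in K_s,\ d_s(x)=\rho\}, & G&=\{s\in U:d_s(x)<\rho\},\\
F&=U\setminus(D\cup G), & E&=\mathcal S\setminus U .
\end{aligned}
$$
In $D$ the agent should steer toward $y$. A move to $G$ is a gain, a move to $F$ is a failure, and a move to $E$ is an exit. Note that $y\notin K_s$ for $s\in F$, and that $D\cup G$ lies in the support.

The projected reward is
$$r_t=(y-x)\cdot(m_t-y)\in[-4,4].$$
For $c\ge1$ and $w\in[0,1]$, let $\Gamma(x,y;c,w)$ be the following scalar game. In $D$ the transitions are those of $\Gamma$ and the reward is $wr_t$. The states of $G$, $F$ and $E$ are absorbing, with rewards $0$, $-1$ and $c$ respectively.

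**Definition 2** *The family $K$ is a* Blackwell system on $U$ *if, for every aiming pair and every $\delta>0$, there is $c\ge1$ such that*
$$\text{the value of }\Gamma(x,y;c,w)\text{ at }s\text{ is at least }-\delta w\qquad\text{for all }s\in D,\ w\in(0,1].\tag{1}$$

If $U=\mathcal S$ and all the sets $K_s$ are equal, this is Blackwell's condition at every initial state.

To find such systems, let $T_1\supseteq T_2\supseteq\cdots$ be closed subsets of $X$, and let $\tau_U$ be the first time the state is outside $U$. For the virtual average started from $z$ with clock $n$, define
$$W_j(n,z,s)=\sup_\pi\inf_\sigma P^s_{\pi,\sigma}(z_t\in T_j\text{ for all }0\le t<\tau_U).$$
This equals $1$ for $s\notin U$. The numbers
$$\alpha_j=\sup\{W_j(n,z,s):n\ge j,\ z\in X,\ s\in U\}$$
decrease to a limit $\alpha$. For $s\in U$, let $K_s$ consist of the limits of sequences $z^i$ for which $W_{j_i}(n_i,z^i,s)\to\alpha$ with some $n_i\ge j_i\to\infty$.

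These sets are closed, and by compactness they are not all empty. Compactness also gives, for each $\xi>0$, a number $\omega\in(0,1]$ such that for all large $j$,
$$W_j(n,z,s)\le\alpha-\omega\qquad\text{whenever } n\ge j,\ s\in U,\ d_s(z)\ge\xi.\tag{2}$$
Otherwise a sequence of violations would produce a point of some $K_s$ at distance at least $\xi$ from $K_s$.

Suppose that $\pi$ guarantees probability $p$ in the definition of $W_j(n,z,s)$. Then for every $\sigma$ and every bounded stopping time $\tau\le\tau_U$,
$$\mathbb E^s_{\pi,\sigma}W_j(n+\tau,z_\tau,s_\tau)\ge p,\tag{3}$$
because P2 can switch at time $\tau$ to an almost best reply to the continuation of $\pi$.

**Proposition 3** *If $\alpha>0$, then $K$ is a Blackwell system on $U$ inside $\bigcap_jT_j$.*

**Proof** For $s\in U$, $W_j(n,z,s)>0$ forces $z\in T_j$. This gives the inclusion.

Fix an aiming pair, $s\in D$ and $\delta>0$. Choose $0<h\le\min(1,\delta/16)$ with $4h\le d_{s'}(y)$ for all $s'\in F$. Put $\xi=h^2$, take $\omega$ from (2), and put $c=4/\omega$.

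Given $\eta>0$, we can choose $j$ arbitrarily large, $n\ge j$, a point $z$ with $\|z-y\|<\xi$, and a policy $\pi$ that guarantees $\alpha-\eta$ in $W_j(n,z,s)$. We may assume that $\alpha_j\le\alpha+\eta$ and that (2) holds. Let $N=\lfloor hn\rfloor$. Let $\tau\ge1$ be the first time at which $s_t\notin D$ or $d_{s_t}(z_t)\ge\xi$, and define
$$\mathcal E_t=\{\tau\le t,\ s_\tau\in E\},\qquad \mathcal F_t=\{\tau\le t,\ s_\tau\in U,\ d_{s_\tau}(z_\tau)\ge\xi\}.$$
Applying (3) at $\min(\tau,t)$ gives $\alpha-\eta\le\alpha+\eta+P(\mathcal E_t)-\omega P(\mathcal F_t)$. Hence, for every $\sigma$ and $t$,
$$cP(\mathcal E_t)-4P(\mathcal F_t)\ge-8\eta/\omega.\tag{4}$$

For $t\le N$ we have $\|z_t-y\|\le3h$. So if $\tau\le t\le N$ and $s_\tau\in F$, then $\mathcal F_t$ occurs.

If instead $t<\tau$ and $t\le N$, then $\|z_t-x\|\ge\rho-\xi$, and so $\|z_t-x\|^2\ge\rho^2-4\xi$. Expanding the square around $y$ gives
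$$2(y-x)\cdot(z_t-y)\ge-4\xi-9h^2=-13h^2.$$
It follows that
$$\sum_{i<t}r_i=(n+t)(y-x)\cdot(z_t-y)-n(y-x)\cdot(z-y)\ge-16h^2n .$$
Allowing for one more stage, the sum of the $r_i$ over $i<\min(\tau,N)$ is at least $-16h^2n-4$.

Now let P1 use $\pi$ in $\Gamma(x,y;c,w)$. At a stage $t$ with $\tau\le t<N$, the reward is $c$ on $\mathcal E_t$ and at least $-4$ on $\mathcal F_t$. In the remaining case $s_\tau\in G$ and the reward is $0$. By (4), the expected $N$-stage average is at least
$$-w\,\frac{16h^2n+4}{N}-\frac{8\eta}{\omega}.$$
Let $j\to\infty$ and then $\eta\to0$. The value is at least $-16hw\ge-\delta w$. ∎

**Corollary 4** *Let $\varepsilon>0$. If there is no Blackwell system on $U$ inside $T^\varepsilon$, then every state of $U$ is hopeless for $T$.*

**Proof** Take $T_j=T^\varepsilon$ for all $j$. By Proposition 3, $\alpha=0$. At every $s\in U$, P2 then has a *safe* action, one that keeps the state in $U$ whatever P1 does. Otherwise a uniformly random action of P1 would bound $W_j(n,z,s)$ away from zero for $z\in T$.

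Fix an initial state in $U$, a policy $\pi$ and $\eta>0$. Choose $j_i$ with $\alpha_{j_i}<\eta2^{-i}$ for $i\ge1$. In phase $i$, P2 plays safe actions for at least one stage and until time $j_i$ has been reached. It then uses a reply to the continuation of $\pi$ under which, with probability at least $1-\eta2^{-i}$, the average is outside $T^\varepsilon$ at some time before $\tau_U$. The phase ends at the first such time.

With probability at least $1-\eta$ all phases end, and then $\hat m_n\notin T^\varepsilon$ infinitely often. ∎

## 4. Steering with an Inexact Model

We now turn a Blackwell system into a policy. The policy is designed for one game, but it must work over an infinite horizon in all nearby games.

Two games with the same $\mathcal S,\mathcal A,\mathcal B$ are *within factor $q$* if $q^{-1}P\le P'\le qP$ entrywise. For $\delta\in(0,1]$, they are *$\delta$-close* if they are within factor $(1+\delta/8)^{1/(2|\mathcal S|)}$ and their rewards differ by at most $\delta/2$ in norm.

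Throughout this section, fix a game $\Gamma$ and a Blackwell system $K$ of $\Gamma$ on $U$. All policies and partitions are computed from $(\Gamma,K)$. The quantities $r_t$ and $z_t$ are computed from the rewards actually received. The letter $C$ denotes constants that may depend on $(\Gamma,K)$ and the design parameters, but not on $\lambda$, $w$, the clock or P2's policy.

### 4.1 Blocks

Fix an aiming pair, $\delta\in(0,1]$, and $c$ as in (1). Let $f_{\lambda,w}$ be a stationary optimal policy of P1 in the $\lambda$-discounted game $\Gamma(x,y;c,w)$.

A *block* starts in $D$ and uses $f_{\lambda,w}$. After each stage it ends if the new state is outside $D$, and otherwise it ends with probability $\lambda$. Put $Y=\lambda\sum_t r_t$, summed over the block. Let $1_E$ and $1_F$ indicate that the block ends in $E$ and in $F$.

**Lemma 5** *There are $C,\gamma>0$ such that the following hold for all $\lambda,w\in(0,1]$, all initial states in $D$ and all policies of P2.*

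*(i) In every game that is $\delta$-close to $\Gamma$,*
$$\mathbb E[wY+2c1_E-1_F]\ge-4\delta w-C\lambda^\gamma.$$

*(ii) If $U=\mathcal S$, then in every game within factor $q$ of $\Gamma$, whatever its rewards,*
$$\mathbb E1_F\le q^{2|\mathcal S|}(5w+C\lambda^\gamma).$$

**Proof** Against $f_{\lambda,w}$, P2 faces a finite discounted decision problem. It therefore suffices to consider a deterministic stationary policy of P2.

We start in $\Gamma$. The discounted value $v_\lambda(s,w)$ is Lipschitz in $w$, uniformly in $\lambda$, so it converges uniformly on $w\in[0,1]$. The maximal error is a bounded semialgebraic function of $\lambda$ that tends to zero. By Puiseux expansion it is at most $C\lambda^\gamma$ for some $\gamma\in(0,1]$. The discounted reward equals $\mathbb E[wY+(1-\lambda)(c1_E-1_F)]$. Thus (1) gives
$$\mathbb E[wY+c1_E-1_F]\ge-\delta w-C\lambda^\gamma.\tag{5}$$

Let $P_D$ be the transition matrix under the two stationary policies, restricted to $D$. The expected numbers of visits in a block form the matrix $H=(I-(1-\lambda)P_D)^{-1}$. Consider the nonnegative numbers
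$$(1-\lambda)P(s'|s)\quad(s\ne s'\in D),\qquad \lambda+(1-\lambda)P(\mathcal S\setminus D|s)\quad(s\in D).$$
By the all-minors matrix-tree theorem (Chaiken, 1982), the determinant and the cofactors of $I-(1-\lambda)P_D$ are polynomials in these numbers with nonnegative coefficients. Their degrees are $|D|$ and $|D|-1$.

In a game within factor $q$, each of these numbers changes by a factor of at most $q$. Hence every entry of $H$, and each of $\mathbb E1_E$ and $\mathbb E1_F$, changes by a factor of at most $Q=q^{2|\mathcal S|}$.

The rows of $\lambda H$ sum to at most $1$, so $|\mathbb EY|\le4$. If $E=\emptyset$, then (5) gives $\mathbb E1_F\le5w+C\lambda^\gamma$ in $\Gamma$, and (ii) follows.

For (i), write $\mathbb E'$ for expectation in the nearby game. Here $Q=1+\delta/8$, so $Q^2\le2$, and the projected rewards differ by at most $\delta$. Therefore
$$\mathbb E'Y\ge\mathbb EY-4(Q-1)-\delta\ge Q\,\mathbb EY-2\delta,$$
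and
$$\mathbb E'[wY+2c1_E-1_F]\ge Q\,\mathbb E[wY+c1_E-1_F]-2\delta w.$$
Now apply (5). ∎

### 4.2 Legs

Lemma 5(i) allows P2 to trade projected reward against the probability of failure. To control both quantities, we vary $w$ from block to block.

The length of a block is at most a geometric variable of mean $1/\lambda$. Hence $Z=Y+5\delta$ satisfies $\mathbb E[Z^2e^{|Z|/8}]\le C_0$ for an absolute constant $C_0$. Put $\kappa=\min(1/8,\delta/C_0)$. The inequality $e^{-u}\le1-u+u^2e^{|u|}$ gives
$$\mathbb Ee^{-\kappa Z}\le1-\kappa(\mathbb EY+4\delta).\tag{6}$$

A *leg* with step size $h>0$, started in $D$ at a large clock $n$, uses the parameters
$$J=\lceil(\ln n)^2\rceil,\qquad\lambda=\frac J{hn},\qquad w_1=J^{-3},\qquad\bar w=\begin{cases}1&U\ne\mathcal S,\\J^{-2}&U=\mathcal S.\end{cases}$$
Its $i$-th block uses $f_{\lambda,w_i}$, and afterwards we set
$$w_{i+1}=w_i\,e^{-\kappa(Y_i+5\delta)}.$$
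The leg ends when the state leaves $D$, when the new weight exceeds $\bar w$, or after $J$ blocks. Its outcome is the first of the following that applies.

- *Exit:* it ends in $E$.
- *Crash:* it ends in $F$, or it lasts more than $2hn$ stages, or it ends in $D$ after $J$ blocks and fewer than $hn/2$ stages.
- *Miss:* its final weight exceeds $\bar w$.
- *Success:* none of the above.

P1 can recognize the outcome from the states and rewards.

**Lemma 6** *For all large $n$ and every policy of P2, in every game $\delta$-close to $\Gamma$,*
$$P(\text{crash or miss})\le2c\,P(\text{exit})+C/J.$$
*If $U=\mathcal S$, then $P(\text{crash})\le C_q/J$ in every game within factor $q$ of $\Gamma$, where $C_q$ may also depend on $q$.*

**Proof** Draw in advance the $J$ independent geometric variables that limit the block lengths. Their sum has mean $hn$ and variance at most $(hn)^2/J$. By Chebyshev's inequality, a crash caused by the length of the leg has probability at most $4/J$.

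Condition on the past at the start of block $i$. In a $\delta$-close game, (6) and Lemma 5(i) give
$$\kappa^{-1}\mathbb E[w_{i+1}-w_i]\le\mathbb E[2c1_E-1_F]+C\lambda^\gamma .$$
Summing over the blocks that are played,
$$P(\text{leg ends in }F)+\frac{\bar w}\kappa P(\text{final weight}>\bar w)\le2cP(\text{exit})+\frac{J^{-3}}\kappa+CJ\lambda^\gamma .$$
We have $J^4\lambda^\gamma\to0$. Moreover, either $\bar w=1$, or $\bar w=J^{-2}$ and there are no exits. The first assertion follows in both cases.

For the second, apply Lemma 5(ii) to at most $J$ blocks, each with $w_i\le J^{-2}$. ∎

### 4.3 The Steering Routine

Fix a precision $\varepsilon\in(0,1]$ and put $\delta=\varepsilon^2/60$. For each $s$ in the support and each $x\in X$, choose a closest point $y\in K_s$, a constant $c$ as in (1), and a step size $0<h\le\delta$ such that
$$d_{s'}(x)\le d_s(x)-8h\qquad\text{for all }s'\in G.$$
For each $s$, finitely many of the open balls with center $x$ and radius $\delta h$ cover $X$. Retain only these entries. They form a finite *table*.

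The *steering routine* of $(\Gamma,K,\varepsilon)$ keeps a virtual average $z$ and its clock. In state $s$ it selects an entry for $s$ whose ball contains $z$, and plays the corresponding leg. After a success it repeats this step. After any other outcome it stops with that outcome.

**Proposition 7** *Start the routine in a state $s$ of the support, with $z\in K_s$ and a sufficiently large clock $n$. The following hold for every policy of P2.*

*(i) In any game, the virtual average stays within $2\varepsilon$ of $\bigcup_sK_s$ during every leg that succeeds or misses. Such a leg ends at a point $z'$ and a state $s'$ with $d_{s'}(z')\le2\varepsilon$.*

*(ii) In every game $\delta$-close to $\Gamma$,*
$$P(\text{the routine crashes or misses})\le C\,P(\text{it exits})+C/\ln n.$$

*(iii) If $U=\mathcal S$, then in every game within factor $q$ of $\Gamma$ the routine crashes with probability at most $C_q/\ln n$.*

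**Proof** We show that $d_s(z)\le\varepsilon$ at the start of every leg. Assume this for a leg that succeeds or misses, and write $n'$ for its initial clock and $L$ for its length. Since $L\le2hn'$, the virtual average moves by at most $4h\le\varepsilon$.

If the leg ends in $G$, then
$$d_{s'}(z')\le d_s(x)-8h+\delta h+4h\le d_s(z)-2h.\tag{7}$$

If it ends in $D$, then $y\in K_{s'}$. Also $\|z-y\|\le d_s(z)+2\delta h$, so $d_{s'}(z')\le\varepsilon+6\delta\le2\varepsilon$.

Suppose further that this leg is a success. It then has $J$ blocks, $L\ge hn'/2$, and $w_{J+1}\le1$. The last inequality gives
$$\lambda\sum_tr_t\ge-5\delta J-3\kappa^{-1}\ln J\ge-6\delta J$$
for large clocks. So the mean reward $\bar m$ of the leg satisfies $(x-y)\cdot(\bar m-y)\le12\delta$, and hence $(z-y)\cdot(\bar m-y)\le14\delta$.

Write $z'=(1-\beta)z+\beta\bar m$, where $\beta=L/(n'+L)\in[h/3,2h]$. Since $\|z-y\|^2\le\varepsilon^2+8\delta h$,
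$$\|z'-y\|^2\le(1-\beta)\varepsilon^2+8\delta h+28\delta\beta+4\beta^2\le(1-\beta)\varepsilon^2+60\delta\beta=\varepsilon^2 .$$
This completes the induction and proves (i).

Let $h_0$ be the smallest step size in the table. By (7), at most $1/h_0$ consecutive successful legs end in $G$. A successful leg that ends in $D$ multiplies the clock by at least $1+h_0/2$. On every play, therefore,
$$\sum_{\text{legs}}\frac1J\le\Big(1+\frac1{h_0}\Big)\sum_{i\ge0}\frac1{(\ln n+i\ln(1+h_0/2))^2}\le\frac C{\ln n}.$$
Apply Lemma 6 conditionally at the start of each leg and sum. Since the table is finite, this gives (ii) and (iii). ∎

## 5. The Recursive Search Algorithm

We now define the RSRL (Recursive Search Reinforcement Learning) algorithm. Fix $T$ and $\varepsilon\in(0,1]$. All routines in this section have precision $\varepsilon/3$, so that $\delta=(\varepsilon/3)^2/60$.

For each nonempty $U$ we first prepare a countable list of routines. Fix $s\in U$, the size of $\mathcal B$, and the set of zero entries of $P$. Consider the games with these data that have a Blackwell system on $U$, inside $T^{\varepsilon/3}$, with $K_s\ne\emptyset$. They form a subset of a Euclidean space, so they have a countable dense subset.

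For each game in that subset, choose such a system and form its steering routine. Assign to it the starting state $s$, a starting point in $K_s$, and a clock large enough that Proposition 7 applies with $C/\ln n\le1/2$. Collect these routines over all choices of the data. To keep the collection nonempty, add a routine that starts at some state of $U$, plays one stage and stops. Let $R^U_1,R^U_2,\ldots$ list the collection so that every routine appears infinitely often. This list does not depend on the game being played.

A routine can be tried only from its starting state, and that state may never occur. While waiting for it, the algorithm works on the same problem with that state removed.

> **Input:** Target set $T$; precision $\varepsilon$. Call Search$(\mathcal S)$.
>
> **Search$(U)$**, which is terminated as soon as the state leaves $U$:
>
> For $i=1,2,\ldots$:
> 1. Let $s$ be the starting state of $R^U_i$. If the current state is not $s$, run a fresh copy of Search$(U\setminus\{s\})$ until $s$ is reached.
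> 2. Run $R^U_i$, from its own starting point and clock, until it stops.

Figure 1: The RSRL algorithm.

**Theorem 8** *Let $T\subseteq X$ be nonempty and closed, and let $\varepsilon\in(0,1]$. In every finite game with state set $\mathcal S$ and P1's action set $\mathcal A$, from every initial state and against every policy of P2, the RSRL algorithm almost surely satisfies at least one of the following:*

*(a) $d(\hat m_n,T^\varepsilon)\to0$;*

*(b) from some time on, every state visited is hopeless for $T$.*

*In particular, if $T$ is approachable from every state, then RSRL approaches $T^\varepsilon$ from every state.*

**Proof** Fix the true game. Call a nonempty set $U$ *barren* if the true game has no Blackwell system on $U$ inside $T^{\varepsilon/3}$. We prove the following claim by induction on $|U|$.

*If Search$(U)$ is started in $U$ after any history, then almost surely the play leaves $U$, or (a) holds, or the play is eventually confined to a barren set.*

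If $U$ is barren there is nothing to prove. Otherwise the true game belongs to one of the sets of games used to prepare the list for $U$. All games in that set have the same zero entries. By density, some listed routine $R$ was designed for a game that is $\delta$-close to the true one.

Let $\psi$ be the conditional probability, given the past at a start of $R$, that $R$ exits or runs forever. Proposition 7(ii) gives $1-\psi\le C\psi+1/2$, so
$$\psi\ge\frac1{2(1+C)}.$$
In either event this call of Search$(U)$ never starts $R$ again. Hence $R$ is almost surely started only finitely often. Since $R$ appears infinitely often in the list, the loop almost surely has a last pass.

Suppose that the play never leaves $U$. The last pass then continues forever in one of its two steps.

If this is step 2, some routine has only successful legs. By Proposition 7(i), which holds whichever game the routine was designed for, its virtual average stays within $2\varepsilon/3$ of $T^{\varepsilon/3}$. Thus (a) holds.

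If this is step 1, then $|U|>1$, and a single call of Search$(U\setminus\{s\})$ runs forever while the play stays in $U\setminus\{s\}$. There are only countably many such calls, and the induction hypothesis applies to each. This proves the claim.

Take $U=\mathcal S$. By Corollary 4, all states of a barren set are hopeless for $T$. ∎

**Corollary 9** *For any finite game and any nonempty closed $T\subseteq X$, the following are equivalent.*

*(i) For every $\varepsilon>0$, $T^\varepsilon$ is approachable from every state.*

*(ii) For every $\varepsilon>0$, no state is hopeless for $T^\varepsilon$.*

*(iii) For every $\varepsilon>0$ and every nonempty $U\subseteq\mathcal S$, there is a Blackwell system on $U$ inside $T^\varepsilon$.*

*(iv) For every $\varepsilon\in(0,1]$, RSRL with input $(T,\varepsilon)$ approaches $T^\varepsilon$ from every state.*

**Proof** Clearly (iv) implies (i), and (i) implies (ii). Corollary 4, applied to $T^{\varepsilon/2}$ and $\varepsilon/2$, shows that (ii) implies (iii). Under (iii) no set is barren, so the claim in the last proof gives (iv). ∎

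**Remark 10** *No learning policy can avoid alternative (b). Suppose that two initial actions lead to two absorbing states, one with reward in $T$ and one with reward outside $T^\varepsilon$. A learner who does not know which action is which fails with probability at least $1/2$ in one of the two possible games.*

## 6. The Progressive Refinement Algorithm

In this section P1 aims at $T$ itself. Call a game *recurrent* if some state is reached almost surely from every state under all policies. Assumption 1 of Mannor and Shimkin (2004) implies this property. We consider three alternative hypotheses.

- **(H1)** $T$ is uniformly approachable from every state.
- **(H2)** $T$ is convex and approachable from every state.
- **(H3)** The game is recurrent and $T$ is approachable from every state.

**Lemma 11** *Under any one of (H1)–(H3), there is a Blackwell system on $\mathcal S$ inside $T$ with the following property. For some $p_0>0$, uniformly random actions of P1 reach its support within $|\mathcal S|$ stages with probability at least $p_0$, from every state and against every policy of P2.*

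**Proof** It suffices to find a system such that P2 cannot confine the play to any nonempty set $V$ disjoint from the support. Each such $V$ then contains a state at which, for every action of P2, some action of P1 leaves $V$ with positive probability. Removing these states one at a time orders the complement of the support. From each of its states, random play moves to an earlier state or to the support with probability bounded below.

Under (H1), use Section 3 with $U=\mathcal S$ and $T_j=T^{1/j}$. For every initial state and every $j$, the argument for (3) gives $\pi$ and $N\ge j$ with
$$\mathbb E_{\pi,\sigma}W_j(N,\hat m_N,s_N)\ge1-1/j\quad\text{for all }\sigma.$$
Thus $\alpha=1$, and Proposition 3 gives a system inside $T$. By (2), for large $j$ the state $s_N$ lies outside the support with probability at most $1/(j\omega)<1$. So P2 cannot confine the play outside the support.

Under (H2), take $K_s=T$ for all $s$. For every aiming pair $D=\mathcal S$, and $(y-x)\cdot(z-y)\ge0$ for all $z\in T$. An approaching policy therefore makes the lower limit of the average of $r_t$ nonnegative. By Fatou's lemma and the Mertens–Neyman theorem, the value in (1) is nonnegative. The support is all of $\mathcal S$.

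Under (H3), again take $U=\mathcal S$ and $T_j=T^{1/j}$. Suppose that some $\alpha_j<1$. Given any $\pi$ and any history of length at least $j$, P2 can then bring the average outside $T_j$ within some finite horizon, with probability at least $(1-\alpha_j)/2$. By repeating this, P2 does so infinitely often almost surely, contrary to approachability. Hence $\alpha=1$, and there is a system inside $T$.

By Proposition 7(ii), its routine runs forever with positive probability when the initial clock is large. On that event the play stays in the support. The support therefore contains the state that is reached almost surely, and P2 cannot avoid it. ∎

The PRRL (Progressive Refinement Reinforcement Learning) algorithm searches through increasingly accurate models. It relies on Proposition 7(iii): a routine designed for a game with the correct zero entries rarely crashes, even if the other parameters are wrong. Such a routine may miss, but a miss moves the average only slightly.

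A *type* consists of the size of $\mathcal B$, the zero entries of $P$, an integer $q\ge1$, and a nonempty set $\mathcal S_0\subseteq\mathcal S$. Its *candidates* are the pairs $(\Gamma,K)$ such that:

- $\Gamma$ has the given $\mathcal B$ and zero entries, and its other transition probabilities are at least $1/q$;
- $K$ is a Blackwell system of $\Gamma$ on $\mathcal S$, inside $T$, with support $\mathcal S_0$.

There are countably many types, and we discard those without candidates. Any two candidate games of one type are within factor $q$.

Fix a type and put $\varepsilon_\ell=2^{-\ell}$. The parameters of the games lie in a compact set, and the nonempty closed subsets of $X$ form a compact space in the Hausdorff metric. We can therefore choose successively finer finite partitions of the candidates, at levels $\ell=1,2,\ldots$, with the following property. Within a cell of level $\ell$, any two games are $(\varepsilon_\ell^2/60)$-close, and for each $s\in\mathcal S_0$ their sets $K_s$ are within Hausdorff distance $\varepsilon_\ell$.

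The *children* of a cell are the cells of the next level that it contains. Each cell $V$ of level $\ell$ receives a representative $(\Gamma^V,K^V)$ and the corresponding routine $R_V$ of precision $\varepsilon_\ell$.

Let $M_{\ell+1}$ be the number of cells of level $\ell+1$. Choose $N_\ell$ so large that Proposition 7 applies to every routine of level $\ell$ at all clocks $n\ge N_\ell$, with
$$(C+C_q)/\ln N_\ell\le2^{-\ell-1}/M_{\ell+1}.\tag{8}$$

> **Input:** Target set $T$.
>
> Go through the types in an order that repeats each one infinitely often. For each, make one *attempt*:
> 1. Play uniformly random actions until $\mathcal S_0$ is reached. If this has not happened after $|\mathcal S|$ stages, end the attempt.
> 2. Set $z=0$ and set the clock to $N_1$. Call Visit$(V)$ for each cell $V$ of level 1 in turn. Then end the attempt.
>
> **Visit$(V)$**, for $V$ of level $\ell$:
>
> For each child $V'$ of $V$ in turn:
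> 1. Move $z$ to a closest point of $K^V_s$, where $s$ is the current state. Leave the clock unchanged.
> 2. Run $R_V$ until, at the end of a successful leg, the clock is at least $N_{\ell+1}$ and has at least doubled during this run. On a miss, return from Visit$(V)$. On a crash, end the attempt.
> 3. Call Visit$(V')$.

Figure 2: The PRRL algorithm.

**Theorem 12** *Let $T\subseteq X$ be nonempty and closed. In every finite game with state set $\mathcal S$ and P1's action set $\mathcal A$ that satisfies at least one of (H1)–(H3), the PRRL algorithm approaches $T$ from every state.*

**Proof** Legs that succeed or miss end in $\mathcal S_0$, so the algorithm is well defined. In one attempt there are at most $M_{\ell+1}$ runs of level $\ell$, and each starts at a clock of at least $N_\ell$.

*Some attempt lasts forever.* The true game and the system of Lemma 11 form a candidate of some type. An attempt with this type passes step 1 with probability at least $p_0$. Call a cell *true* if it contains this candidate. By (8) and Proposition 7(ii)–(iii), with conditional probability at least $1/2$ no run crashes and no run of a true cell misses.

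On this event, a visit to a true cell can return only after the visit to its true child has returned. That would require infinitely many runs, so the attempt never ends. The type is repeated infinitely often, so almost surely some attempt, of this type or another, lasts forever.

*An attempt that lasts forever approaches $T$.* Each run is finite, and each level has finitely many runs. The levels of successive runs therefore tend to infinity. During a run of level $\ell$, Proposition 7(i) gives $d(z,T)\le2\varepsilon_\ell$. Hence $d(z,T)\to0$.

It remains to account for the moves in step 1 of Visit. Let $\tilde z$ be the virtual average computed without these moves, so that $\tilde z-\hat m_n\to0$, and put $e=\|z-\tilde z\|$. During a run, the product of $e$ and the clock is constant. So $e$ does not increase during a run, and it is at least halved by a *completed* run, meaning one that does not miss.

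Apart from finitely many changes of the level 1 cell, a completed run is followed by a run of a child, and a miss is followed by a run of a proper ancestor. If the two levels are $\ell$ and $\ell'$, both representatives lie in the coarser cell. The move between the two runs therefore has length at most
$$2\varepsilon_\ell+\varepsilon_{\min(\ell,\ell')}\le3\varepsilon_{\min(\ell,\ell')}.$$

From one completed run to the next, the level rises once and then strictly decreases. The total length of these moves is at most $9\varepsilon_j$, where $j$ is the lowest level involved. Thus, if $e_i$ is the value of $e$ after the $i$-th completed run,
$$e_{i+1}\le(e_i+9\varepsilon_{j_i})/2,\qquad j_i\to\infty,$$
and $e\le e_i+9\varepsilon_{j_i}$ in between. There are infinitely many completed runs, because the levels tend to infinity. Hence $e\to0$, and $d(\hat m_n,T)\to0$. ∎

**Remark 13** *Theorems 8 and 12 also hold for random rewards in $X$, drawn independently of the transition from a law that depends on $(s,a,b)$. Approachability and hopelessness are then read in the game with the mean rewards. Lemma 5 involves only expectations, and the later arguments use only the rewards actually received. The policies $f_{\lambda,w}$ can be chosen semialgebraically, and hence measurably, in $w$.*

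## 7. Limits of Learning

### 7.1 An Approachable Set That Cannot Be Learned Exactly

The expansion in Theorem 8 cannot be removed, and the word "uniformly" cannot be dropped from (H1).

**Theorem 14** *There are a closed set $T\subset\mathbb R^5$ and finite games $\Gamma_p$, $0<p<1$, that differ only in their transition probabilities, such that $T$ is approachable from every state of every $\Gamma_p$, but no single policy approaches $T$ from every state in all of them. This holds even for policies that observe P2's actions.*

**Proof** We use rewards $(f,u,x,y,e)\in[-1,1]^5$. Dividing the rewards and the target by $\sqrt5$ places them in $X$. Hats denote averages.

*The games.* A state consists of a mode and a bit. The bit is redrawn independently at each stage and equals $1$ with probability $p$. The coordinate $u$ is this bit. At every stage P1 chooses the coordinate $f\in\{0,1\}$, a guard $g\in\{0,1\}$ and an adjustment $a\in\{-1,1\}$. The remaining rules are as follows.

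| Mode | Choice | $(x,y,e)$ | Next mode |
|---|---|---|---|
| main | P2: up | $(1,g,0)$ | main |
| main | P2: down | $(0,a,0)$ | main |
| main | P2: challenge | $(0,a,0)$ | rest if $g=1$, penalty if $g=0$ |
| penalty | P2: hold | $(0,a,1)$ | penalty |
| penalty | P2: release | $(0,a,0)$ | recovery |
| recovery | P1: wait | $(0,a,-1)$ | recovery |
| recovery | P1: return | $(0,a,0)$ | main |
| rest | none | $(0,0,0)$ | rest |

*The target.* Let $A_i=\{p_{i,\ell}:\ell\ge2\}$, for $i=0,1$, be disjoint countable dense subsets of $(0,1)$. Let $\Delta_i(u,x)$ be the distance from $(u,x)$ to the closed set
$$([0,1]\times\{0\})\cup\{(p_{i,\ell},1/\ell):\ell\ge2\}.$$
Put
$$T=\{(f,u,x,y,e)\in\{0,1\}\times[0,1]^4:\ xe=0,\ y\le\Delta_f(u,x)\}.$$

*An informed P1 approaches $T$.* Given $p$, choose $i$ with $p\notin A_i$. Then $0<\Delta_i(p,x)\le1$ for $x\in(0,1]$. Define
$$\phi(x)=\frac12\int_0^x\min_{r\le r'\le1}\Delta_i(p,r')\,dr .$$
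This function is continuously differentiable, both $\phi$ and $\phi'$ take values in $[0,1/2]$, and $0<\phi(x)\le\Delta_i(p,x)$ for $x>0$.

P1 always plays $f=i$. It draws $g$ and $a$ with means
$$\phi(\hat x_n)+(1-\hat x_n)\phi'(\hat x_n)\qquad\text{and}\qquad\phi(\hat x_n)-\hat x_n\phi'(\hat x_n),$$
where $\hat x_0=0$. In recovery, it waits until the sum of all past values of $e$ is zero, and then returns.

If the rest mode is reached, the average tends to $(i,p,0,0,0)\in T$. Consider the other plays. By Taylor's formula,
$$(n+1)\phi(\hat x_{n+1})-n\phi(\hat x_n)=\phi(\hat x_n)+(x_n-\hat x_n)\phi'(\hat x_n)+o(1).$$
Outside the rest mode, the main term on the right is the conditional mean of $y_n$ given the past and P2's action. The strong law for martingales gives $\hat y_n-\phi(\hat x_n)\to0$.

A challenge at time $n$ leads to rest with probability at least $\phi(\hat x_n)$. So for each $x_*>0$ there are almost surely only finitely many challenges with $\hat x_n\ge x_*$. The average $\hat e_n$ is nonnegative, and it is zero in the main mode. From a challenge until the return to the main mode, $\hat x_n$ does not increase, and it tends to zero if there is no return. Hence $\hat x_n\hat e_n\to0$. Since $\hat u_n\to p$, every limit point of the average lies in $T$.

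*A scheme for P2.* Suppose that one policy $\pi$ approaches $T$ in every $\Gamma_p$ from a fixed state in the main mode. For $\ell\ge2$ and $\eta>0$, put $x_*=1/\ell$ and define a scheme $\sigma(\ell,\eta)$ that can be started after any history.

P2 first releases any pending penalty. In the main mode it plays down until $\hat x_n<x_*/2$, then up until $\hat x_n\ge x_*$, and repeats. The part of an up phase during which $\hat x_n\ge x_*/2$ is a *sweep*. Suppose that, at a stage $n$ of a sweep, $\pi$ plays $g=1$ with probability at most $\eta2^{-r-1}$, where $r$ is the number of earlier challenges in the scheme. Then P2 challenges instead. If the penalty mode is reached, P2 holds for $n$ stages, releases, and begins again with down.

For every $p$, the scheme causes entry into the rest mode with probability at most $\eta$.

We claim that if $p=p_{i,\ell}$ and P2 eventually follows this scheme, then $\hat f_n\to1-i$ on almost every play that avoids rest. On such a play the average approaches $T$. So $\hat f_n$ converges to $0$ or $1$, and the lower limits of $\hat y_n$ and $\hat e_n$ are nonnegative. In particular P1 never waits forever.

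A challenge at a late time is followed by a time at which $\hat x\ge x_*/4-o(1)$ and $\hat e\ge1/2-o(1)$. There are therefore only finitely many challenges. Consequently there are infinitely many complete sweeps, and throughout all late ones the probability of $g=1$ exceeds some $\eta'>0$ that depends on the play.

A complete sweep ending at time $n$ has at least $x_*n/2-1$ stages. The sum of past values of $y$ at its start is at least $-o(n)$. By the strong law for martingales, along the ends of these sweeps
$$\hat y_n\ge\eta'x_*/2-o(1),\qquad(\hat u_n,\hat x_n)\to(p,x_*).$$
Since $\Delta_i(p,x_*)=0$, the limit of $\hat f_n$ cannot be $i$. This proves the claim.

*Diagonalization.* Put $\eta_j=2^{-j-2}$, $n_0=0$ and $I_0=[1/4,3/4]$. Suppose that P2's policy has been defined before time $n_{j-1}$, together with a nondegenerate closed interval $I_{j-1}$. Let $i=j\bmod2$, and choose $p_{i,\ell}$ in the interior of $I_{j-1}$. From time $n_{j-1}$, let P2 follow $\sigma(\ell,\eta_j)$.

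By the claim there is $n_j>n_{j-1}$ such that, for $p=p_{i,\ell}$, the event
$$B_j=\{\text{the mode at time }n_j\text{ is not rest, and }|\hat f_{n_j}-(1-i)|>1/4\}$$
has probability less than $\eta_j$. This probability is a polynomial in $p$. The inequality therefore persists on a nondegenerate closed interval $I_j\subseteq I_{j-1}$. Stop the scheme at time $n_j$ and continue the construction.

Take $p\in\bigcap_jI_j$. With probability at least $1-2\sum_{j\ge1}\eta_j=1/2$, the rest mode is never reached and no $B_j$ occurs. Then $\hat f_n$ does not converge, so the average does not approach $T$. This is a contradiction. ∎

### 7.2 Nested Target Sets

For recurrent games and continuous nested families of convex targets, Mannor and Shimkin (2004, Section 7) learn to approach approximately the smallest approachable member. This part of their theory does not extend to arbitrary games and closed targets.

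**Proposition 15** *There are closed sets $T_0\subset T_1\subset[-1,1]$ and two three-state games, with $T_0$ uniformly approachable from every state in the first and $T_1$ in the second, such that for $\varepsilon<1/2$ no single policy approaches $T_0^\varepsilon$ in the first and $T_1^\varepsilon$ in the second from every state.*

**Proof** The states are $-1,0,1$, the reward equals the state, and $-1$ is absorbing. In the other states P1 either stays or makes a trial. A trial leads to $-1$ with probability $p$. Otherwise it leads to the state $b\in\{0,1\}$ chosen by P2.

Let $T_0=\{-1\}$ and $T_1=\{-1,0,1\}$. For $p=1/2$, making a trial at every stage approaches $T_0$ uniformly. For $p=0$, always staying approaches $T_1$ uniformly.

Start at $0$. Let P2 choose $b=1$ when the current average is below $1/2$, and $b=0$ otherwise. If there are infinitely many unsuccessful trials, then $1/2$ is a limit point of the average, since the average cannot remain bounded away from $1/2$ on either side.

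A policy that approaches $T_1^\varepsilon$ for $p=0$ therefore makes finitely many trials almost surely. For some $j$, it makes exactly $j$ trials with positive probability. When $p=1/2$, the same set of plays has $2^{-j}$ times that probability. On these plays the average is nonnegative, so it does not approach $T_0^\varepsilon$. ∎

## 8. Conclusion

In a finite stochastic game with observed states and rewards, a closed target that an informed agent can approach from every state can be learned to any prescribed accuracy. Recurrence, convexity and observation of the adversary are not needed. Exact learning is possible under any one of (H1)–(H3), but not in general.

Our algorithms establish what can be learned in the limit. Their lists of routines come from separability and compactness arguments, and we give no bounds on computation or convergence time. It would be useful to find efficient versions for structured classes of games. The target in Theorem 14 is not semialgebraic, and we do not know whether a semialgebraic target can always be learned exactly when it is approachable from every state.
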